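# A Short Proof that the Cramér Function Is the Optimal Comparator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellström and Guedj (2024) identified the Cramér function as the convex comparator that gives the tightest average generalization bound. Their argument conjugates the comparator in two variables and constructs an auxiliary comparator in the dual. We replace this construction by a single straight line: with the population loss held fixed, the exponential moment of a line below the comparator already proves optimality. The same inequality gives their PAC-Bayesian optimality result. We state the two conventions on which the original theorem relies, show by counterexample that neither can be dropped, and find the optimal comparator when the Cramér function is not convex.

## 1 Introduction

Many generalization bounds control a convex function of the training and population loss, called a *comparator*, and are then solved for the population loss. Which comparator gives the smallest answer? In this paper, we show that the known answer has an elementary proof of a few lines.

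We first fix notation. The training set $\mathbf z=(z_1,\dots,z_n)$ has law $D^n$, and the loss $\ell(h,z)$ takes values in an interval $\mathbb L\subseteq[0,\infty)$. A hypothesis $h$ has training and population loss
$$
R_{\mathbf z}(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad R_D(h)=\mathbb E_{z\sim D}[\ell(h,z)].
$$
The learner draws $h$ from a posterior $Q_n$, which may depend on $\mathbf z$, and $Q_0$ is a fixed prior. With expectations under the joint law $Q_nD^n$ of $(h,\mathbf z)$, set
$$
\alpha=\mathbb E[R_{\mathbf z}(h)],\qquad \rho=\mathbb E[R_D(h)],\qquad \beta=\mathrm{KL}(Q_nD^n\Vert Q_0D^n).
$$
Mean losses are finite throughout, so that comparators can be evaluated at them.

For each $p\in\mathbb L$, let $P_p$ be a distribution on $\mathbb R$ with mean $p$ and cumulant-generating function (CGF) $\Psi_p(t)=\ln\mathbb E_{x\sim P_p}[e^{tx}]$, and let $\mathcal T_p\subseteq\mathbb R$. The loss is *sub-$(\mathcal P,\mathcal T)$* if
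$$
\ln\mathbb E_{z\sim D}\big[e^{t\ell(h,z)}\big]\le\Psi_{R_D(h)}(t)\qquad\text{for all } h \text{ and all } t\in\mathcal T_{R_D(h)}. \tag{1}
$$
The Cramér function and its version restricted to $\mathcal T$ are
$$
\Psi_p^*(q)=\sup_{t\in\mathbb R}\{tq-\Psi_p(t)\},\qquad \Delta^\Psi(q,p)=\sup_{t\in\mathcal T_p}\{tq-\Psi_p(t)\}.
$$

Let $\mathcal C$ be the class of proper, convex, lower semicontinuous functions $\mathbb R^2\to(-\infty,\infty]$. Writing $\bar x$ for the average of $\mathbf x=(x_1,\dots,x_n)$, define
$$
\Upsilon_\Delta=\sup_{p\in\mathbb L}\mathbb E_{\mathbf x\sim P_p^n}\big[e^{n\Delta(\bar x,p)}\big],\qquad
\widehat B^\Delta_n(a,b,u)=\sup\Big\{p\in\mathbb L:\Delta(a,p)\le\frac{b+\ln u}{n}\Big\}.
$$
Finally, let $\mathcal F$ consist of those $f\in\mathcal C$ such that, for every $h$,
$$
\mathbb E_{\mathbf z\sim D^n}\big[e^{f(R_{\mathbf z}(h),R_D(h))}\big]\le\mathbb E_{\mathbf x\sim P^n_{R_D(h)}}\big[e^{f(\bar x,R_D(h))}\big]. \tag{2}
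$$

The main theorem of Hellström and Guedj (2024, Thm. 4) asserts that, for a sub-$(\mathcal P,\mathcal T)$ loss and every $\Delta\in\mathcal F$,
$$
\rho\;\le\;\widehat B_n^{\Delta^\Psi}(\alpha,\beta,1)\;\le\;\widehat B_n^{\Delta}(\alpha,\beta,\Upsilon_\Delta). \tag{3}
$$
We call the first inequality *validity* and the second *optimality*. The theorem relies on two conventions, which are not listed as separate hypotheses.

- **(A)** $\Delta^\Psi(q,p)=\Psi_p^*(q)$ on $\mathbb L^2$. This equality is written in the original statement.
- **(B)** $\Delta^\Psi$ is convex on $\mathbb L^2$, as a comparator must be. The original proof uses this when it inserts each function $tq-\Psi_p(t)$ into a bound for convex comparators.

**Overview and contributions.** Section 2 derives (3) from two short lemmas, using only (B) for validity and only (A) for optimality. It also gives a version that does not need (B). Section 3 treats the PAC-Bayesian counterpart. In Section 4, we check the conventions for standard families and show that (3) is false if either one is omitted. The textbook facts that we use are stated in Appendix A, and the proofs are in Appendix B. No result of Hellström and Guedj is used.

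**Related work.** Bounds with a general convex comparator are due to Germain et al. (2009) and Bégin et al. (2016). Foong et al. (2021, Thm. 4) determined their limits for bounded losses, and Hellström and Guedj (2024) adapted that argument to sub-$(\mathcal P,\mathcal T)$ losses. These are the only proofs of optimality that we know. They take the bivariate conjugate of $\Delta$ and the conjugate of $p\mapsto-\Psi_p(t)$, and use the largest gap between the two to define an auxiliary comparator. They then compute this comparator by biconjugation and compare it with $\Delta$ by order reversal.

We keep one idea of Foong et al., which is to bound $\Upsilon_\Delta$ from below with an affine minorant. Our observation is that a minorant in the first variable alone, drawn through the point of interest, makes all the other steps unnecessary. The resulting inequality is a finite-sample form, for convex functions, of the lower bound in Varadhan's (1966) lemma. For validity, we use the conditioning argument of Russo and Zou (2016) and Jiao et al. (2017). Casado et al. (2024) give further PAC-Bayesian bounds based on Cramér functions.

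## 2 Optimality in the Average Setting

### 2.1 Every Comparator Lies Below the Cramér Function

Optimality comes from a pointwise inequality that does not involve the learning problem.

**Lemma 1.** *For all $\Delta\in\mathcal C$, $q\in\mathbb R$, and $p\in\mathbb L$,*
$$
\Delta(q,p)\le\Psi_p^*(q)+\frac{\ln\Upsilon_\Delta}{n}. \tag{4}
$$

Thus, whatever a comparator gains by exceeding the Cramér function, it loses through $\Upsilon_\Delta$.

### 2.2 Every Convex Minorant Gives a Bound

**Lemma 2.** *Let the loss be sub-$(\mathcal P,\mathcal T)$. If $G$ is convex and $G\le\Delta^\Psi$ on $\mathbb L^2$, then $G(\alpha,\rho)\le\beta/n$.*

The sets $\mathcal T_p$ are arbitrary here. In particular, they may vary with $p$.

### 2.3 The Optimal Comparator

The two lemmas give the two halves of (3).

**Theorem 3** (Hellström and Guedj, 2024, Thm. 4). *Let the loss be sub-$(\mathcal P,\mathcal T)$. Under (B),*
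$$
\rho\le\widehat B_n^{\Delta^\Psi}(\alpha,\beta,1). \tag{5}
$$
*Under (A), for all $\Delta\in\mathcal C$, $a\in\mathbb L$, and $b\in[0,\infty]$,*
$$
\widehat B_n^{\Delta^\Psi}(a,b,1)\le\widehat B_n^{\Delta}(a,b,\Upsilon_\Delta). \tag{6}
$$

Since $\mathcal F\subseteq\mathcal C$, taking $(a,b)=(\alpha,\beta)$ yields (3). When (B) fails, the same lemmas show that the convex envelope takes the place of the Cramér function.

**Corollary 4.** *Let the loss be sub-$(\mathcal P,\mathcal T)$ and assume (A). Let $\underline\Delta$ be the largest convex function below $\Delta^\Psi$ on $\mathbb L^2$. Then, for all $\Delta\in\mathcal C$,*
$$
\rho\le\widehat B_n^{\underline\Delta}(\alpha,\beta,1)\le\widehat B_n^{\Delta}(\alpha,\beta,\Upsilon_\Delta).
$$

In particular, under (1) and (A), every $\Delta\in\mathcal C$ gives a valid average bound, whether or not it satisfies (2).

## 3 Near-Optimality in the PAC-Bayesian Setting

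Fix $\delta\in(0,1)$ and let $B_n^\Delta(a,b,u)=\widehat B_n^\Delta(a,b+\ln\frac1\delta,u)$. For a given training set, write
$$
\bar\alpha=\mathbb E_{h\sim Q_n}[R_{\mathbf z}(h)],\qquad\bar\rho=\mathbb E_{h\sim Q_n}[R_D(h)],\qquad\bar\beta=\mathrm{KL}(Q_n\Vert Q_0).
$$

**Theorem 5** (cf. Hellström and Guedj, 2024, Sec. 3.2). *Let the loss be sub-$(\mathcal P,\mathcal T)$.*

1. *Under (A), $B_n^{\Delta^\Psi}(\bar\alpha,\bar\beta,1)\le B_n^\Delta(\bar\alpha,\bar\beta,\Upsilon_\Delta)$ for all $\Delta\in\mathcal C$, all $\mathbf z$, and all $Q_n$.*
2. *Assume (B) and that $n\Delta^\Psi$ satisfies (2). With probability at least $1-\delta$, every $Q_n$ satisfies $\bar\rho\le B_n^{\Delta^\Psi}(\bar\alpha,\bar\beta,\Upsilon_{\Delta^\Psi})$.*
3. *Fix $t\in\bigcap_p\mathcal T_p$ such that $\Delta^t(q,p)=tq-\Psi_p(t)$ is finite and convex. With probability at least $1-\delta$, every $Q_n$ satisfies $\bar\rho\le B_n^{\Delta^t}(\bar\alpha,\bar\beta,1)$.*

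Part 1 is the optimality statement. Parts 2 and 3 are instances of the usual PAC-Bayesian argument. Their conditions are those that the original derivation requires in order to apply its generic bound to $\Delta^\Psi$ and $\Delta^t$.

## 4 Applications and Counterexamples

### 4.1 Standard Families

Convention (A) holds whenever $\mathcal T_p$ contains every $t$ at which $\Psi_p$ is finite. Convention (B) holds if $\mathcal T_p$ does not depend on $p$ and $\Psi_p(t)$ is concave in $p$ for each such $t$, since $\Delta^\Psi$ is then a supremum of convex functions. Hence, (3) holds for each family below.

| Family | $\Psi_p(t)$ | $\mathcal T_p$ |
|---|---|---|
| Bernoulli | $\ln(1-p+pe^t)$ | $\mathbb R$ |
| Gaussian, variance $\sigma^2$ | $tp+\sigma^2t^2/2$ | $\mathbb R$ |
| Poisson | $p(e^t-1)$ | $\mathbb R$ |
| Laplace, scale $s$ | $tp-\ln(1-s^2t^2)$ | $(-1/s,1/s)$ |

### 4.2 Optimality Can Fail Without (A)

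Take the Bernoulli family with $\mathbb L=[0,1]$ and $\mathcal T_p=[0,\infty)$, so that (B) holds. Let $\ell\equiv0$ and $Q_n=Q_0$. Then $\alpha=\beta=0$, and (1) and (2) hold with equality. Since $\Delta^\Psi(0,p)=0$ for all $p$, we have $\widehat B_n^{\Delta^\Psi}(0,0,1)=1$.

Now consider the comparator $\Delta(q,p)=-q-\ln(1-p+p/e)$ of Catoni (2007). It has $\Upsilon_\Delta=1$, and $\Delta(0,p)>0$ for $p>0$. Hence $\widehat B_n^\Delta(0,0,\Upsilon_\Delta)=0$, and the second inequality in (3) fails.

### 4.3 Validity Can Fail Without (B)

Let $\mathbb L=(0,\infty)$, let $P_p$ be exponential with mean $p$, and let $\mathcal T_p=\mathbb R$. Then (A) holds, and
$$
\Delta^\Psi(q,p)=\frac qp-1-\ln\frac qp .
$$
Take $n=1$ and $z=(u_1,u_2)$, where $u_1,u_2$ are independent exponentials with mean $1$. Let $h_0,h_1,h_2$ have losses $u_1$, $99u_1$, and $99u_2$, so that (1) holds with equality. Give them prior weights $0.99$, $0.005$, and $0.005$. The learner outputs $h_0$ with probability $0.99$, and otherwise outputs whichever of $h_1,h_2$ has the smaller loss.

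Since $\mathbb E[\min(u_1,u_2)]=1/2$, we get $\alpha=1.485$, $\rho=1.98$, and $\beta=0.01\ln2$. Therefore,
$$
\Delta^\Psi(\alpha,\rho)=\ln\tfrac43-\tfrac14>0.037>\beta .
$$
The function $\Delta^\Psi(\alpha,\cdot)$ is continuous and increasing on $[\alpha,\infty)$. Thus $\widehat B_1^{\Delta^\Psi}(\alpha,\beta,1)<\rho$, and the first inequality in (3) fails. This example also contradicts the average sub-gamma bound of Hellström and Guedj (2024, Sec. 4.2) with shape parameter $1$.

## 5 Discussion and Outlook

The proof separates two roles of convexity. Optimality uses only convexity of the competing comparator in the training loss, which is why one line in one variable suffices. Validity uses joint convexity, and only to average over hypotheses. We have not settled whether condition (2) can be dropped from part 2 of Theorem 5, as it can in the average setting.

## Appendix A: Useful Facts

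### A.1 Convex Analysis

A function with extended real values is convex if its epigraph is convex.

**Lines below a convex function** (Rockafellar, 1970, Thm. 12.1). Let $f:\mathbb R\to(-\infty,\infty]$ be convex and lower semicontinuous. For every $q$ and every real $c<f(q)$, there is a $t\in\mathbb R$ such that $f(x)\ge c+t(x-q)$ for all $x$.

**Jensen's inequality.** Let $G$ be convex on $\mathbb L^2$, and let $X$ be an integrable random vector with values in $\mathbb L^2$. If $G(X)\le Y$ almost surely and $\mathbb E[Y^+]<\infty$, then $G(\mathbb EX)\le\mathbb EY$. No continuity is needed, because the mean of an integrable random vector in a convex subset of $\mathbb R^d$ lies in that set (Ferguson, 1967, Sec. 2.7).

### A.2 Information Theory

**Change of measure** (Donsker and Varadhan, 1975). If $\mathrm{KL}(\mu\Vert\nu)$ and $\mathbb E_\nu[e^f]$ are finite, then $\mathbb E_\mu[f^+]<\infty$ and $\mathbb E_\mu[f]\le\mathrm{KL}(\mu\Vert\nu)+\ln\mathbb E_\nu[e^f]$.

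**Chain rule.** If $\beta<\infty$, then $(h,\mathbf z)$ has a density with respect to $Q_0D^n$, so the conditional law $D_h$ of $\mathbf z$ given $h$ exists. With $Q$ denoting the marginal law of $h$,
$$
\beta=\mathrm{KL}(Q\Vert Q_0)+\mathbb E_{h\sim Q}[\mathrm{KL}(D_h\Vert D^n)].
$$

## Appendix B: Proofs

### B.1 Proofs for Section 2

**Proof of Lemma 1.** Fix a real $c<\Delta(q,p)$, and choose $t$ such that $\Delta(x,p)\ge c+t(x-q)$ for all $x$. By independence,
$$
\Upsilon_\Delta\;\ge\;\mathbb E_{\mathbf x\sim P_p^n}\big[e^{n(c+t(\bar x-q))}\big]\;=\;e^{n(c-tq+\Psi_p(t))}\;\ge\;e^{n(c-\Psi_p^*(q))}.
$$
Thus $c\le\Psi_p^*(q)+\frac1n\ln\Upsilon_\Delta$. Let $c$ increase to $\Delta(q,p)$. ∎

**Proof of Lemma 2.** We may assume that $\beta<\infty$. Let $a(h)=\mathbb E_{\mathbf z\sim D_h}[R_{\mathbf z}(h)]$ and $K(h)=\mathrm{KL}(D_h\Vert D^n)$. Then $\mathbb E[a(h)]=\alpha$, and $\mathbb E[K(h)]\le\beta$ by the chain rule. Fix any $h$ for which $a(h)$ and $K(h)$ are finite, as is the case almost surely. For all $t\in\mathcal T_{R_D(h)}$, change of measure, independence, and (1) give
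$$
nt\,a(h)\le K(h)+\ln\mathbb E_{\mathbf z\sim D^n}\big[e^{ntR_{\mathbf z}(h)}\big]\le K(h)+n\Psi_{R_D(h)}(t).
$$
Taking the supremum over $t$ yields $G(a(h),R_D(h))\le\Delta^\Psi(a(h),R_D(h))\le K(h)/n$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.** Under (B), Lemma 2 applies with $G=\Delta^\Psi$. Hence $\rho$ belongs to the set that defines $\widehat B_n^{\Delta^\Psi}(\alpha,\beta,1)$, which proves (5).

Under (A), Lemma 1 shows that every $p\in\mathbb L$ with $\Delta^\Psi(a,p)\le b/n$ satisfies $\Delta(a,p)\le(b+\ln\Upsilon_\Delta)/n$. Taking the supremum over such $p$ proves (6). ∎

**Proof of Corollary 4.** The first inequality is Lemma 2 with $G=\underline\Delta$. The second is trivial if $\Upsilon_\Delta=\infty$. Otherwise, $\Delta-\frac1n\ln\Upsilon_\Delta$ is convex and, by Lemma 1 and (A), lies below $\Delta^\Psi$. It therefore lies below $\underline\Delta$, and we conclude as for (6). ∎

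### B.2 Proofs for Section 3

**Proof of Theorem 5.** Part 1 is (6) with $a=\bar\alpha$ and $b=\bar\beta+\ln\frac1\delta$.

Let $(G,u)=(\Delta^\Psi,\Upsilon_{\Delta^\Psi})$ in part 2 and $(G,u)=(\Delta^t,1)$ in part 3. We may assume that $u<\infty$. Write $g(h,\mathbf z)=nG(R_{\mathbf z}(h),R_D(h))$. By (2) and (1), respectively, $\mathbb E_{\mathbf z\sim D^n}[e^{g(h,\mathbf z)}]\le u$ for every $h$.

Tonelli's theorem and Markov's inequality now give $\mathbb E_{h\sim Q_0}[e^{g(h,\mathbf z)}]\le u/\delta$ with probability at least $1-\delta$. On this event, for every $Q_n$ with $\bar\beta<\infty$, Jensen's inequality and change of measure yield
$$
nG(\bar\alpha,\bar\rho)\le\mathbb E_{h\sim Q_n}[g(h,\mathbf z)]\le\bar\beta+\ln\frac u\delta .
$$
Hence $\bar\rho\le B_n^G(\bar\alpha,\bar\beta,u)$. If $\bar\beta=\infty$, this bound is trivial. ∎
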